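# A Sharp Complementarity Threshold for Fair and Stable Data Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

In a data exchange without money, *reciprocity* asks that each participant gain as much as it is credited with giving. *Core stability* asks that no group can do strictly better by itself. Akrami and Ray Chaudhury [2] compute an exactly core-stable, $\varepsilon$-reciprocal exchange with $\mathrm{poly}(n,L,1/\varepsilon)$ queries, where $n$ is the number of participants and $L$ is a Lipschitz bound. They assume cross-monotone shares, under which one donor's data never raises another's credit. They also prove PPAD-hardness for supermodular utilities under Shapley sharing.

We locate the transition between these results. We measure complementarity by the *spillover* of a decomposition of the shares; cross-monotone shares have spillover zero. Given query access to a decomposition with spillover at most one, we compute an exactly core-stable, $\varepsilon$-reciprocal exchange with $\mathrm{poly}(n,\log(L/\varepsilon))$ high-precision queries and bit operations. For every fixed spillover bound above one, the problem is PPAD-hard at inverse-polynomial accuracy.

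Two concrete thresholds follow for Shapley sharing. The algorithm handles monotone supermodular utilities of curvature at most $1/2$ using only share queries, and every larger curvature bound is hard. Given access to the separate terms, it also handles a monotone submodular utility plus arbitrary monotone terms on pairs of datasets, and terms on triples are hard.

## 1 Introduction

**Data exchange.** Organizations with different learning tasks can trade data instead of selling it. In the model of Akrami, Ray Chaudhury, Garg, and Murhekar [1], each agent sends fractions of its dataset to the others. A sharing rule, such as the Shapley value, divides each recipient's utility among its donors as credit. The goal is an exchange in which every agent's credit equals its utility and no coalition prefers to trade internally. Such an exchange exists under mild monotonicity and continuity assumptions [1].

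**Computing a fair and stable exchange.** The closest earlier work is that of Akrami and Ray Chaudhury [2], who treat two extremes.

1. *No complementarity.* For cross-monotone shares, which include Shapley shares of monotone submodular utilities, they find an exactly core-stable, $\varepsilon$-reciprocal exchange with $\mathrm{poly}(n,L,1/\varepsilon)$ share queries [2, Theorem 3.7].
2. *Unrestricted complementarity.* For Shapley shares of monotone supermodular utilities, they prove PPAD-hardness at inverse-polynomial accuracy [2, Theorem 4.6].

Neither result determines the complexity when two tables are useful only once joined, or when other datasets raise the marginal value of a dataset by at most ten percent. Both situations violate cross-monotonicity.

**Our contributions.** We strengthen both theorems until they meet. A *split* of the shares separates complementary effects from own and substitution effects. Its *spillover* bounds the former in terms of the latter (Definition 2.2). Utilities take values in $[0,1]$, errors are additive, and $L$ is a known Lipschitz bound.

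1. *An algorithm up to spillover one* (Theorem 3.11). Given query access to splits with spillover at most one, we compute an exactly core-stable, $\varepsilon$-reciprocal exchange with $\mathrm{poly}(n,\log(L/\varepsilon))$ high-precision queries and bit operations. If only inverse-polynomial query precision is available, $\mathrm{poly}(n,L,1/\varepsilon)$ suffice.
2. *PPAD hardness beyond spillover one* (Theorem 4.7). For every fixed bound above one, the problem is PPAD-hard at inverse-polynomial accuracy. This holds for supermodular utilities whose Shapley shares and splits are exactly computable in polynomial time.

The table summarizes the consequences. Its last two rows concern Shapley sharing, and $\zeta>0$ is any constant.

| Parameter | Algorithm of [2] | Our algorithm | PPAD-hard |
|---|---|---|---|
| Spillover of a given split | $0$ | $\le1$ | $1+\zeta$ |
| Curvature of a supermodular utility | $0$ | $\le 1/2$ | $1/2+\zeta$ |
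| Donors per monotone term added to a submodular utility | $1$ | $\le2$ | $3$ |

Curvature $1/2$ means that other data can at most double a marginal value. For this class and for cross-monotone shares, ordinary share queries suffice. The last row requires access to the individual terms, but places no limit on the strength of the pair terms. We do not settle the complexity beyond the threshold at constant accuracy.

### 1.1 Technical Overview

**The circulation algorithm.** The algorithm of [2] keeps a circulation of credit targets and resolves agents one at a time. A resolved agent receives all data of the agents resolved after it, which gives core stability. We keep both ideas. That algorithm also keeps one current exchange whose credits exceed the targets, and removes the excess by withholding data. This step fails for complements: if a recipient's utility is $z_1z_2$, lowering one donor's credit lowers the other's equally.

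**Our main algorithmic contribution.** We replace each recipient's current bundle by a *box* of bundles. Each donor earns at most its target on its lower face of the box, and at least its target on its upper face. By the Poincaré–Miranda theorem, such a box contains a bundle that meets all targets. We never invoke that theorem, because the algorithm shrinks the box to a point as the targets rise.

**Why the threshold is one.** A split gives each donor a guaranteed credit on its upper face and a largest possible credit on its lower face. With spillover at most one, the sum of the former is at least the sum of the latter. This leaves room to keep shrinking the box, whichever targets have been frozen. Above one, a change in one donor's data can cause a larger change in the others' credits, and repeated amplification can encode a hard problem.

**Overview of our algorithm.** For each unresolved recipient we construct a monotone curve of attainable target increases, supported on the unresolved donors. We advance along all curves so that the targets stay balanced and some recipient reaches the end of its curve. That recipient is then resolved. Building the curves and balancing them both reduce to one subroutine. It has an elementary implementation, and a fast one based on the $\ell_1$ fixed-point algorithm of Fan and Kim [3]. The logarithmic dependence on $L/\varepsilon$ relies on their theorem; the extension to complements does not.

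**Overview of PPAD hardness.** We use the star economy of [2], including its activation ramps and its way of fixing leaf credits by two-agent deviations. To weaken the complementarities, we represent each variable by a group of leaves. A leaf affects every member of the next group weakly, with total gain slightly above one. Chains of logarithmic length restore the gain that the source problem needs.

### 1.2 Further Related Work

Bhaskara et al. [4] study balanced exchange with lotteries. Other recent models concern strategic data collection [5] and competing participants [6]. Concurrently with [3], Chen and Daskalakis [7] gave a polynomial algorithm for $\ell_1$-nonexpansive maps in a real-arithmetic model.

Several tools used here are classical. Splits and the doubled system of Lemma 3.6 adapt the decomposition functions and embeddings of mixed monotone systems [8, 9]. Transfer maps are close to Rheinboldt's M-functions [10], and their link to $\ell_1$-nonexpansiveness is the observation of Crandall and Tartar [11]. Our curvature is the continuous form of that of Bai and Bilmes [12]. Amplifying a weak effect along a chain appears in the market reductions of Chen, Paparas, and Yannakakis [13].

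**Organization.** Section 2 defines splits and gives the main examples. Section 3 develops the algorithm, and Section 4 proves the matching hardness.

## 2 Preliminaries

There are $n\ge2$ agents. In an exchange $x\in[0,1]^{n\times n}$, agent $i$ gives the fraction $x_{ij}$ of its data to agent $j$. The utility $u_j:[0,1]^n\to[0,1]$ of the bundle $x_{\cdot j}$ is continuous and nondecreasing, with $u_j(0)=0$. The shares $c_{ij}(z)\ge0$ are continuous, vanish when $z_i=0$, are nondecreasing in $z_i$, and satisfy $\sum_ic_{ij}=u_j$. We abbreviate $c_{ij}(x_{\cdot j})$ to $c_{ij}(x)$. Vector inequalities are coordinatewise, and $[a,b]=\{z:a\le z\le b\}$.

**Definition 2.1.** An exchange is *$\varepsilon$-reciprocal* if every surplus
$$\Delta_i(x)=\sum_jc_{ij}(x)-\sum_jc_{ji}(x)$$
has absolute value at most $\varepsilon$. It is *$\varepsilon$-core-stable* if each nonempty $T\subseteq[n]$ has a member $i$ with $u_i(\mathbf 1_T)\le u_i(x_{\cdot i})+\varepsilon$. The case $\varepsilon=0$ is called *exact*.

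When one recipient is fixed, we drop its index. Shares are *cross-monotone* if $c_i$ is nonincreasing in $z_k$ for all $k\ne i$. The *Shapley share* of $i$ at $z$ is the expected utility gain from raising coordinate $i$, when the coordinates are raised from $0$ to $z$ one at a time in uniformly random order. It is linear in the utility.

Submodularity and supermodularity are meant in the lattice sense. For a monotone submodular utility, the Shapley shares are cross-monotone. For a monotone supermodular utility, they are nondecreasing in every coordinate. In both cases a coordinatewise Lipschitz bound on the utility bounds each share's dependence on its own coordinate. These facts hold for each order separately [2, Proposition 2.2].

Let $\mu_k(t)=u(te_k)$ be the value of donor $k$'s data alone. A monotone supermodular $u$ has *curvature at most $\kappa$* if, for all $k$, $z$, and $t\le t'$,
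$$\mu_k(t')-\mu_k(t)\ \ge\ (1-\kappa)\bigl(u(t',z_{-k})-u(t,z_{-k})\bigr).$$

**Definition 2.2 (Split and spillover).** A *split* of the shares $c$, with Lipschitz bound $L\ge1$, is a map $C:[0,1]^n\times[0,1]^n\to\mathbb R^n$ such that, with $U=\sum_iC_i$:

1. $C(z,z)=c(z)$;
2. $C_i(y,w)$ is nonincreasing in $y_k$ for $k\ne i$, and nondecreasing in $w$;
3. $U(y,w)$ is nondecreasing in $y$, and $C_i(y,w)$ is $L$-Lipschitz in $y_i$.

The split has *spillover at most $\gamma$* if, for all $w$ and all $y\le y'$,
$$U(w,y')-U(w,y)\ \le\ \gamma\,\bigl(U(y',w)-U(y,w)\bigr).\tag{1}$$

The first argument carries own and substitution effects, and the second carries complementary effects. Splits with spillover at most $\gamma$ are closed under addition. A *query* returns one value $C_i(y,w)$ at a rational point, with arbitrary error up to a requested tolerance. Answers are rationals with no more bits than the tolerance requires, up to a constant factor.

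**Proposition 2.3.** All utility terms below are monotone and vanish at zero. Each of the following has a split with Lipschitz bound $L$ and at most the stated spillover.

- **(a)** Cross-monotone shares that are $L$-Lipschitz in their own coordinates: spillover $0$.
- **(b)** Shapley shares of $u^-+u^+$, where $u^-$ is submodular and coordinatewise $L$-Lipschitz, $u^+$ is supermodular, and $\gamma u^--u^+$ is nondecreasing: spillover $\gamma$.
- **(c)** Shapley shares, $L$-Lipschitz in their own coordinates, of a supermodular utility with curvature at most $\kappa<1$: spillover $\kappa/(1-\kappa)$.
- **(d)** Shapley shares of any coordinatewise $L$-Lipschitz utility that depends on two coordinates: spillover $1$.

In (a) and (c), a query to the split takes at most three share queries.

*Proof.* For (a), take $C(y,w)=c(y)$. Then $U(y,w)=u(y)$, and the left side of (1) is zero.

For (b), let $c^\pm$ be the Shapley shares of $u^\pm$ and take $C(y,w)=c^-(y)+c^+(w)$. Then $U(y,w)=u^-(y)+u^+(w)$, so (1) says exactly that $\gamma u^--u^+$ is nondecreasing.

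For (c), put $u^-(z)=\sum_k\mu_k(z_k)$ and $u^+=u-u^-$. Supermodularity of $u$ makes $u^+$ monotone and supermodular. By the curvature bound, each coordinate increment of $u^+$ is at most $\kappa/(1-\kappa)$ times that of $u^-$. Also $\mu_i(t)=c_i(te_i)$ is $L$-Lipschitz. Thus (b) applies, and its split is
$$C_i(y,w)=c_i(y_ie_i)+c_i(w)-c_i(w_ie_i).$$

For (d), write the utility as $u(z_i,z_k)$ and set
$$\begin{aligned}
C_i(y,w)&=\tfrac12\bigl(u(y_i,w_k)+u(y_i,0)-u(0,y_k)\bigr),\\
C_k(y,w)&=\tfrac12\bigl(u(w_i,y_k)+u(0,y_k)-u(y_i,0)\bigr).
\end{aligned}$$
All other components are zero. At $y=w$ these are the Shapley shares, and the monotonicity and Lipschitz conditions can be read from the formulas. The total $U(y,w)=\frac12(u(y_i,w_k)+u(w_i,y_k))$ is symmetric in $y$ and $w$, so (1) holds with equality for $\gamma=1$. ∎

Our subroutine works with the following maps.

**Definition 2.4 (Transfer map).** Let $[p,q]\subseteq[0,1]^d$ and $\Lambda\ge1$. A map $G:[p,q]\to\mathbb R^d$ is a *$\Lambda$-transfer map* if raising a coordinate $v_k$ by $h\ge0$ raises $G_k$ by at most $\Lambda h$, raises no other component, and does not lower the sum of the components. A point $v\in[p,q]$ is *$\tau$-level at $r$* if, for every $k$,
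$$v_k>p_k\ \Rightarrow\ G_k(v)\le r+\tau,\qquad v_k<q_k\ \Rightarrow\ G_k(v)\ge r-\tau.\tag{2}$$

When $v_k$ rises, the other components together lose at most what $G_k$ gains. Hence every component is $\Lambda$-Lipschitz in $\ell_1$.

Only the fast implementation uses the next result.

**Theorem 2.5** (Fan and Kim [3, Theorem 1, $p=1$]). Let $F:[0,1]^d\to[0,1]^d$ be $\ell_1$-nonexpansive, and suppose it can be evaluated at dyadic points to any requested precision. For $0<\xi<1$, a deterministic algorithm finds a dyadic $v$ with $\|F(v)-v\|_1\le\xi$. It uses $\mathrm{poly}(d,\log(1/\xi))$ evaluations and bit operations, counting all bits exchanged with the oracle.

## 3 The Algorithm

In this section, every recipient has a split with Lipschitz bound $L$ and spillover at most one. Let $0<\varepsilon\le1$. We round $L$ up and $\varepsilon$ down to powers of two, and set
$$\delta=\frac{\varepsilon}{5n^2},\qquad\eta=\frac\delta5,\qquad\tau=\frac{\eta^2}{16nL}.$$
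Let $N$ be the least power of two with $N\ge5nL/\tau$.

### 3.1 The shrinking-box algorithm

The algorithm keeps a set $R$ of *active* agents and a target $f_{ij}\ge0$ for every donor $i$ and recipient $j$. Each column of targets is certified by a box.

**Definition 3.1 (Trap).** Fix a recipient. A box $[a,b]\subseteq[0,1]^n$ *$\sigma$-traps* $f\in\mathbb R^n_{\ge0}$ if, for all $z\in[a,b]$ and all $i$,
$$z_i=a_i\ \Rightarrow\ c_i(z)\le f_i+\sigma,\qquad z_i=b_i\ \Rightarrow\ c_i(z)\ge f_i-\sigma.$$

The unit cube $0$-traps the zero vector. A one-point box $\{z\}$ $\sigma$-traps $f$ exactly when $\|c(z)-f\|_\infty\le\sigma$. Targets are raised through the following interface, which Section 3.2 implements.

**Definition 3.2 (Credit Curve).**

*Input.* A recipient, a nonempty set $R$, and a box $[a,b]$ that $\sigma$-traps a vector $f$, where $\sigma\le1/2$ and $b_i=1$ for all $i\in R$.

*Output.* Exact evaluation access to a curve $\varphi:[0,1]\to\mathbb R^n$ and to boxes $B(t)$ such that:

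1. $\varphi(0)=0$, each $\varphi_i$ is nondecreasing and $2(N+1)$-Lipschitz, and $\varphi_i\equiv0$ for $i\notin R$;
2. $B(t)$ $(\sigma+\delta)$-traps $f+\varphi(t)$, and its upper corner equals one on $R$;
3. $B(1)$ is a single point.

Given a curve $\varphi^j$ for each $j\in R$, define on $[0,1]^R$
$$E_i(t)=\sum_{k\in R}\varphi^i_k(t_i)-\sum_{j\in R}\varphi^j_i(t_j)\qquad(i\in R).\tag{3}$$
This is the increase in agent $i$'s incoming targets minus the increase in its outgoing targets. The components sum to zero, and $E_i$ is nonincreasing in $t_j$ for $j\ne i$. So $E$ is a $2n(N+1)$-transfer map.

**Algorithm 1.**

1. Set $R=[n]$, $f=0$, and $B_j=[0,1]^n$ for every $j$.
2. While $R\ne\varnothing$, perform one round:
   - For each $j\in R$, obtain a credit curve $(\varphi^j,B^j(\cdot))$ from $R$, $f_{\cdot j}$, and $B_j$.
   - Find $t\in[0,1]^R$ that is $\delta$-level at $2\delta$ for $E$.
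   - For each $j\in R$, add $\varphi^j(t_j)$ to $f_{\cdot j}$ and set $B_j=B^j(t_j)$.
   - Choose $j\in R$ with $t_j=1$. *Resolve* $j$: let $x_{\cdot j}$ be the point in $B_j$, and remove $j$ from $R$.
3. Return $x$.

### 3.2 Implementing the credit curves

#### 3.2.1 Level points of transfer maps

**Lemma 3.3 (Finding a level point).** Let $G$ be a $\Lambda$-transfer map on $[p,q]\subseteq[0,1]^d$, let $r$ be rational, and let $0<\tau'\le1$. Suppose $p$ and $q$ lie on the grid of mesh $\rho$, a power of two with $\rho\le\tau'/(2d\Lambda)$. A grid point that is $\tau'$-level at $r$ can be found in either of two ways:

- **(i)** with at most $d/\rho+1$ evaluations of $G$ at tolerance $\tau'/2$;
- **(ii)** with $\mathrm{poly}(d,\log(1/\rho))$ evaluations, each to $\mathrm{poly}(d,\log(1/\rho))$ bits.

Both have polynomial arithmetic overhead.

*Proof.* (i) Start at $p$. While some $k$ has $v_k<q_k$ and an estimate of $G_k(v)$ below $r$, raise $v_k$ by $\rho$. After this step $G_k(v)\le r+\tau'/2+\Lambda\rho\le r+\tau'$, and steps in other coordinates preserve that bound. The process stops within $d/\rho$ steps. At that point $G_k(v)\ge r-\tau'/2$ whenever $v_k<q_k$.

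(ii) Put $T(v)=v-(G(v)-r\mathbf 1)/\Lambda$. Raising one coordinate by $h$ weakly raises every component of $T$, by at most $h$ in total. Changing one coordinate at a time shows that $T$ is $\ell_1$-nonexpansive. So is $F=\Pi\circ T\circ\Pi$, where $\Pi$ clips each coordinate to $[p,q]$.

Theorem 2.5 gives $v$ with $\|F(v)-v\|_1\le\rho/4$. Replacing $v$ by $\Pi v$ does not increase this residual, so assume $v\in[p,q]$. Let $v'$ be a nearest grid point.

If $v'_k>p_k$, then $v_k\ge p_k+\rho/2$, so $F_k(v)>p_k$. Hence $T_k(v)\ge F_k(v)\ge v_k-\rho/4$, which means $G_k(v)\le r+\Lambda\rho/4$. It follows that
$$G_k(v')\le r+\Lambda\rho/4+d\Lambda\rho/2\le r+\tau'.$$
The other implication in (2) is symmetric. ∎

Write $G^\eta(v)=G(v)+\eta v$. This is a $(\Lambda+\eta)$-transfer map, and its level points are nearly unique.

**Lemma 3.4 (Comparison).** If $v$ and $v'$ are $\tau$-level for $G^\eta$ at $r$ and $r'$ respectively, with $r\ge r'$, then
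$$\eta\sum_k\max\{v_k-v'_k,0\}\le d\,(r-r'+2\tau).$$

*Proof.* Let $A=\{k:v_k>v'_k\}$, and let $v''$ be the coordinatewise maximum of $v$ and $v'$. Moving from $v$ to $v''$ raises only coordinates outside $A$, so no component in $A$ rises. Moving from $v'$ to $v''$ raises only coordinates in $A$, so no component outside $A$ rises, while the total does not fall. Therefore
$$\sum_{k\in A}G_k(v)\ \ge\ \sum_{k\in A}G_k(v'')\ \ge\ \sum_{k\in A}G_k(v').$$
For $k\in A$ we have $v_k>p_k$ and $v'_k<q_k$, so (2) gives $G^\eta_k(v)-G^\eta_k(v')\le r-r'+2\tau$. Summing over $A$ proves the claim. ∎

The next lemma gives access to a monotone sequence of level points without computing the whole sequence.

**Lemma 3.5 (Monotone chain).** Let $H$ be a transfer map on $[p,q]$, and let $r_0\le\dots\le r_N$ satisfy $H(p)\ge r_0\mathbf 1$ and $H(q)\le r_N\mathbf 1$. Set $v^0=p$ and $v^N=q$, and bisect the index range recursively. For an interval $[k^-,k^+]$ with midpoint $k$, let $v^k$ be any point that is $\tau$-level at $r_k$ for $H$ restricted to $[v^{k^-},v^{k^+}]$. Then $v^0\le\dots\le v^N$, and each $v^k$ is $\tau$-level at $r_k$ on the whole box $[p,q]$.

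*Proof.* The order holds by construction, and the two endpoints are level by assumption. We use induction along the bisection.

Suppose $v^k_i>p_i$. If $v^k_i>v^{k^-}_i$, the choice of $v^k$ gives $H_i(v^k)\le r_k+\tau$. Otherwise $v^{k^-}_i=v^k_i>p_i$, and only other coordinates have risen. Then
$$H_i(v^k)\le H_i(v^{k^-})\le r_{k^-}+\tau\le r_k+\tau.$$
The case $v^k_i<q_i$ follows in the same way from $v^{k^+}$. ∎

#### 3.2.2 The doubled map and the endpoint

Fix an input of Definition 3.2, and let $S=[n]\setminus R$. The spillover bound enters only through the following lemma.

**Lemma 3.6 (Doubling).** In the variables $(y,\mathbf 1-w)$, the map $\bigl(C(y,w),\,-C(w,y)\bigr)$ is an $L$-transfer map on $[0,1]^{2n}$.

*Proof.* Raising $y_k$ raises neither $C_i(y,w)$ for $i\ne k$ nor any $-C_i(w,y)$. Lowering $w_k$ raises neither any $C_i(y,w)$ nor $-C_i(w,y)$ for $i\ne k$. In each case the remaining component is $L$-Lipschitz in the moving variable.

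The components sum to $U(y,w)-U(w,y)$, which is nondecreasing in $y$ by (1) with $\gamma=1$. Exchanging $y$ and $w$ changes its sign, so it is nonincreasing in $w$. ∎

Suppose we freeze a variable of a transfer map. Its component is nonincreasing in all the remaining variables. We may therefore discard that component, or add it to the component of a remaining variable. Either way we get a transfer map with the same constant. Adding constants to components is also harmless.

**Lemma 3.7 (Endpoint).** One call to Lemma 3.3 yields $z^*\in[a,b]$ with $z^*_i=1$ for $i\in R$ and $|c_i(z^*)-f_i|\le\sigma+\eta$ for $i\in S$.

*Proof.* If $S$ is empty, take $z^*=\mathbf 1$. Otherwise, freeze $y_i=w_i=1$ for $i\in R$ and discard those components. For $i\in S$, restrict $y_i$ and $w_i$ to $[a_i,b_i]$, and use the components $C_i(y,w)-f_i$ and $f_i-C_i(w,y)$. Call this transfer map $G$, and compute a point that is $\tau$-level at $\eta/2$ for $G^\eta$.

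Put $\psi_i(y,w)=C_i(y,w)-f_i+\eta(y_i-\frac12)$. The components of $G^\eta$, less $\eta/2$, are $\psi_i(y,w)$ and $-\psi_i(w,y)$. Conditions (2) therefore consist of
$$y_i>a_i\Rightarrow\psi_i(y,w)\le\tau,\qquad y_i<b_i\Rightarrow\psi_i(y,w)\ge-\tau,\tag{4}$$
and the same implications with $y$ and $w$ exchanged.

The exchanged pair is thus also $\tau$-level. The two points are at $\ell_1$ distance $2\|y-w\|_1$. Applying Lemma 3.4 in both directions, with $d\le2n$, gives
$$\|y-w\|_1\le4n\tau/\eta=\eta/(4L).$$

Take $z^*=y$. By Lemma 3.6, $|C_i(y,y)-C_i(y,w)|\le\eta/4$, so $c_i(z^*)-f_i$ is within $3\eta/4$ of $\psi_i(y,w)$. If $z^*_i>a_i$, then (4) and $\tau\le\eta/4$ give $c_i(z^*)-f_i\le\eta$. If $z^*_i=a_i$, the input trap gives $c_i(z^*)-f_i\le\sigma$. The lower bound is symmetric. ∎

#### 3.2.3 Shrinking the box to the endpoint

Return to the doubled map. For $i\in R$, freeze $w_i=1$ and add its component to that of $y_i$. Restrict the variables to $a\le y\le z^*\le w\le b$. After shifting by constants, we obtain an $L$-transfer map $G$ with components
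$$\begin{array}{ll}
C_i(y,w)-f_i&\text{for the variable }y_i,\ i\in S,\\
f_i-C_i(w,y)&\text{for the variable }1-w_i,\ i\in S,\\
C_i(y,w)-C_i(w,y)&\text{for the variable }y_i,\ i\in R.
\end{array}\tag{5}$$
The lower corner of its domain is $(y,w)=(a,b)$, and the upper corner is $(z^*,z^*)$.

By Lemma 3.7, every component has absolute value at most $\sigma+\eta\le1$ at the upper corner. By the Lipschitz bound, every component is then at least $-1-2nL\ge-4nL$ at the lower corner. We can thus apply Lemma 3.5 to $G^\eta$, with equally spaced levels from $r_0=-4nL$ to $r_N=\sigma+2\eta$. Their spacing is at most $\tau$.

The chain gives nested boxes $[y^k,w^k]$ that shrink from $[a,b]$ to $\{z^*\}$. They have two properties:

- **(P1)** If a variable has left its initial value at index $k$, its component in (5) is at most $r_k+\tau\le\sigma+3\eta$.
- **(P2)** By Lemma 3.4, consecutive points of the chain are within $6n\tau/\eta\le\eta/L$ in $\ell_1$.

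For $i\in R$, let $g^k_i=C_i(w^k,y^k)$. Since $w_i$ is frozen, Lemma 3.6 and (P2) give
$$0\le g^k_i-g^{k-1}_i\le\eta.$$
Query $g^k_i$ at tolerance $\beta=\eta/(2N+1)$, and let $\tilde g^k_i$ be the answer plus $2k\beta$. Then $\tilde g^k_i$ is nondecreasing in $k$, and $|\tilde g^k_i-g^k_i|\le\eta$.

Set $f^{-1}=f$. For $0\le k\le N$, set
$$f^k_i=\begin{cases}\max\{f_i,\tilde g^k_i\}&i\in R,\\ f_i&i\in S.\end{cases}$$
Let $f+\varphi$ be the piecewise-linear curve that visits $f^k$ at time $(k+1)/(N+1)$, for $-1\le k\le N$. Let $B(t)=[y^k,w^k]$ for the least $k\ge0$ with $t\le(k+1)/(N+1)$.

Chain points and estimates are computed when first needed and then stored. At any time, the stored entries can be completed to a full table by running the same procedure. All answers therefore agree with one valid curve, even when oracle errors vary between queries.

**Lemma 3.8 (Correctness of the credit curve).** This construction satisfies Definition 3.2. One evaluation uses $O(\log N)$ calls to Lemma 3.3 and $O(n)$ further queries.

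*Proof.* Fix $t$, write $B(t)=[y^k,w^k]$, and put $f'=f+\varphi(t)$. Then $f\le f^{k-1}\le f'\le f^k$, and $f'_i=f_i$ for $i\in S$. Let $z\in B(t)\subseteq[a,b]$. Definition 2.2 gives
$$z_i=y^k_i\ \Rightarrow\ c_i(z)\le C_i(y^k,w^k),\qquad z_i=w^k_i\ \Rightarrow\ c_i(z)\ge C_i(w^k,y^k).\tag{6}$$

*Lower faces.* Suppose $z_i=y^k_i$.

- If $y^k_i=a_i$, the input trap gives $c_i(z)\le f_i+\sigma\le f'_i+\sigma$.
- If $y^k_i>a_i$ and $i\in S$, then (6) and (P1) give $c_i(z)\le f'_i+\sigma+3\eta$.
- If $y^k_i>a_i$ and $i\in R$, then $k\ge1$, and (6) and (P1) give
$$c_i(z)\le g^k_i+\sigma+3\eta\le\tilde g^{k-1}_i+\sigma+5\eta\le f'_i+\sigma+5\eta.$$

*Upper faces.* Suppose $z_i=w^k_i$.

- If $i\in S$ and $w^k_i=b_i$, the input trap gives $c_i(z)\ge f'_i-\sigma$.
- If $i\in S$ and $w^k_i<b_i$, then (6) and (P1) give $c_i(z)\ge f'_i-\sigma-3\eta$.
- If $i\in R$, then $z_i=1=b_i$. The input trap gives $c_i(z)\ge f_i-\sigma$, and (6) gives $c_i(z)\ge\tilde g^k_i-\eta$. Hence $c_i(z)\ge f^k_i-\sigma-\eta\ge f'_i-\sigma-\eta$.

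Since $\delta=5\eta$ and $w^k_i=1$ on $R$, condition 2 of Definition 3.2 holds. Shares are at most one, so the upper-face bounds imply $0\le f^k_i\le2$. The vectors $f^k$ are nondecreasing in $k$, which gives condition 1. Condition 3 holds because $B(1)=\{z^*\}$.

An evaluation needs $z^*$, at most two chain points, and their estimates. Each chain point requires at most $\log_2N$ bisection steps. ∎

### 3.3 Invariants and correctness

**Lemma 3.9 (Round invariant).** Every round of Algorithm 1 can resolve an agent. After $s$ rounds:

1. every box $B_j$ $(s\delta)$-traps $f_{\cdot j}$;
2. for each active $j$, the upper corner of $B_j$ equals one on $R$;
3. $\bigl|\sum_jf_{ij}-\sum_jf_{ji}\bigr|\le3ns\delta$ for every $i$.

*Proof.* The statements hold initially. Suppose they hold after $s<n$ rounds. Since $s\delta\le1/2$, the credit curves receive valid inputs. Definition 3.2 restores statements 1 and 2 for the active recipients, and the other columns do not change.

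Let $t$ be the level point of the round. If every $t_i$ were below one, (2) would give $E_i(t)\ge\delta$ for all $i\in R$. This contradicts $\sum_iE_i(t)=0$, so an agent can be resolved.

If $t_i>0$, then $E_i(t)\le3\delta$ by (2). If $t_i=0$, then $E_i(t)\le0$ by (3). The components sum to zero, so $|E_i(t)|\le3n\delta$. The imbalance of an active agent changes by $-E_i(t)$. The row and column of a previously resolved agent stay fixed. This proves statement 3. ∎

**Lemma 3.10 (Core stability and reciprocity).** The output is exactly core-stable and $\varepsilon$-reciprocal.

*Proof.* Core stability follows from the ordering argument of [1, 2]. Let $j$ be the first resolved member of a coalition $T$. All of $T$ is active in that round, so $x_{\cdot j}\ge\mathbf 1_T$. Hence $u_j(x_{\cdot j})\ge u_j(\mathbf 1_T)$.

At termination $B_j=\{x_{\cdot j}\}$ for every $j$. Lemma 3.9 gives $|c_{ij}(x)-f_{ij}|\le n\delta$ for all $i,j$, and therefore
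$$|\Delta_i(x)|\le3n^2\delta+2n\cdot n\delta=\varepsilon.\qquad∎$$

**Theorem 3.11.** Suppose every recipient's shares have a split with Lipschitz bound $L$ and spillover at most one, and these splits can be queried. For every rational $0<\varepsilon\le1$, Algorithm 1 returns an exactly core-stable, $\varepsilon$-reciprocal exchange. It has two deterministic implementations:

1. one uses $\mathrm{poly}(n,\log(L/\varepsilon))$ queries and bit operations, at query tolerance $2^{-\mathrm{poly}(n,\log(L/\varepsilon))}$;
2. the other uses $\mathrm{poly}(n,L,1/\varepsilon)$ queries and bit operations, at query tolerance $1/\mathrm{poly}(n,L,1/\varepsilon)$.

*Proof.* Correctness is Lemma 3.10. There are $n$ rounds, each with one outer call to Lemma 3.3 for $E$. By Lemma 3.8, an evaluation of $E$ makes $O(n\log N)$ inner calls.

Every inner call has $d\le2n$ and $\Lambda\le2L$. We can therefore use one grid for all of them, with mesh the largest power of two at most $\tau/(8nL)$. All box corners stay on this grid. The outer calls use mesh $\Theta(\delta/(n^2N))$. The reciprocals of both meshes, and the numbers $N$, $1/\tau$, and $1/\beta$, are polynomial in $n$, $L$, and $1/\varepsilon$. Using Lemma 3.3(ii) throughout gives the first bound, and using Lemma 3.3(i) gives the second.

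It remains to bound the size of the targets. A round replaces a target by a convex combination of two numbers, each of which is its old value or a new estimate. The coefficient is determined by a point of the outer grid. The bit length of a target thus grows by an additive polynomial amount per round. ∎

The first implementation runs in polynomial time when the splits can be evaluated in time polynomial in the number of requested bits. The second is an FPTAS when $L$ is polynomially bounded and queries take time polynomial in the inverse tolerance. It contains [2, Theorem 3.7] as the case of spillover zero, up to the degrees of the polynomials.

**Corollary 3.12.** Both bounds of Theorem 3.11 hold when each recipient is of one of the following types. Different recipients may have different types.

1. Its shares are cross-monotone, $L$-Lipschitz in their own coordinates, and given by share queries.
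2. Its utility is monotone supermodular with curvature at most $1/2$. It uses Shapley shares, which are $L$-Lipschitz in their own coordinates and given by share queries.
3. It uses Shapley shares for a utility
$$u(z)=u^-(z)+u^+(z)+\sum_{i<k}u_{ik}(z_i,z_k).$$
All terms are monotone, coordinatewise $L$-Lipschitz, and zero at zero. The term $u^-$ is submodular, $u^+$ is supermodular, and $u^--u^+$ is nondecreasing. The Shapley shares of $u^\pm$ and the values of each $u_{ik}$ can be queried.

*Proof.* Apply Proposition 2.3. For the third type, add the splits from (b) and (d). The sum has spillover at most one and Lipschitz bound $nL$. ∎

## 4 PPAD Hardness Beyond the Threshold

We first rewrite the source problem as a network whose gain is barely above one. We then realize that network in a star economy, bound its complementarity, and decode its solutions. Apart from Section 2, the notation is local to this section. Let $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$.

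### 4.1 The source problem

**Definition 4.1 (Directed Public-Goods Equilibrium, DPGE).** Given a loop-free directed graph on $[\nu]$, with $\nu\ge2$, and a rational $0<\xi\le1$, find $s\in[0,1]^\nu$ such that
$$\Bigl|s_i-\operatorname{clip}\Bigl(1-\sum_{j\to i}s_j\Bigr)\Bigr|\le\xi\qquad(i\in[\nu]).$$

This problem is PPAD-hard for some $\xi=1/\mathrm{poly}(\nu)$, by Papadimitriou and Peng [14, Theorem 5.1].

Fix a rational *gain* $\lambda\in(1,2)$. Let $\ell$ be the least even integer with $\lambda^\ell\ge\nu$. Then $\lambda^\ell\le4\nu$ and $\ell=O(\log\nu/(\lambda-1))$. Form a network with nodes $(i,t)$, for $i\in[\nu]$ and $0\le t\le\ell$, as follows.

- Each source edge $j\to i$ gives an arc $(j,\ell)\to(i,0)$ of weight $\lambda^{-\ell-1}$.
- For $t\ge1$, there is an arc $(i,t-1)\to(i,t)$ of weight one.
- Node $(i,0)$ has bias $(1+\lambda^{-\ell})/2$. Every other node has bias $(1+\lambda)/2$.

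Write $\omega_{pq}$ for the weights and $b_q\in[0,2]$ for the biases. There are no loops. Each node has total incoming weight at most one and total outgoing weight at most one. A *$\theta$-solution* assigns $s_q\in[0,1]$ to every node so that
$$\Bigl|s_q-\operatorname{clip}\Bigl(b_q-\lambda\sum_p\omega_{pq}s_p\Bigr)\Bigr|\le\theta.\tag{7}$$
Set $\theta=\xi/(4\nu(\ell+1))<1$.

**Lemma 4.2.** In every $\theta$-solution, the values $s_{(i,\ell)}$ solve the DPGE instance.

*Proof.* Fix $i$, and put
$$X=\tfrac12-\sum_{j\to i}s_{(j,\ell)},\qquad s^*_t=\operatorname{clip}\bigl(\tfrac12+(-\lambda)^t\lambda^{-\ell}X\bigr).$$
By (7), $|s_{(i,0)}-s^*_0|\le\theta$. Because $\lambda\ge1$, we have $s^*_t=\operatorname{clip}(\frac12-\lambda(s^*_{t-1}-\frac12))$. The errors $e_t=|s_{(i,t)}-s^*_t|$ therefore satisfy $e_t\le\lambda e_{t-1}+\theta$, and so $e_\ell\le(\ell+1)\lambda^\ell\theta\le\xi$. Since $\ell$ is even, $s^*_\ell=\operatorname{clip}(1-\sum_{j\to i}s_{(j,\ell)})$. ∎

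### 4.2 The data-exchange instance

**Agents.** Fix an integer $m\ge2$. There is a center $0$, and a group $I_q$ of $m$ leaves for each node $q$. Let $M$ be the number of leaves, and write $a_k=x_{k0}$.

**Constants.** Put $\alpha_{pq}=\lambda\omega_{pq}/m$ and $\alpha_p=\sum_q\alpha_{pq}$, so that $\alpha_p\le\lambda/m<1$. Set
$$A=2(m+1),\qquad F_q=A+3+b_q,\qquad Q=M(A+5)+1,\qquad D=4M\bigl(Q+(m+1)^2\bigr).$$
The number $F_q$ will be the scaled credit target of each leaf in $I_q$. These targets sum to at most $Q-1$ over all leaves.

**Utilities.** For $r=0,1,2,3$, let $h_r(t)=\operatorname{clip}(4t-r)$. Each of these ramps rises on one quarter of $[0,1]$. For a leaf $k\in I_p$ and an arc $p\to q$, define
$$\mu_k(t)=Ah_0(t)+3h_1(t)+(1-\alpha_p)h_2(t)+Qh_3(t),$$
$$P_{kq}(a)=\alpha_{pq}\,h_2(a_k)\prod_{i\in I_q}h_0(a_i).$$
Call $k$ the *sender* of $P_{kq}$, and call the leaves of $I_q$ its *receivers*. The utilities are
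$$u_0(a)=\frac1D\Bigl(\sum_k\mu_k(a_k)+(m+1)\sum_{k,q}P_{kq}(a)\Bigr),\qquad u_k=\frac{F_p}{D}\,x_{0k}\quad(k\in I_p).$$
All agents use Shapley shares. For a leaf in $I_q$, the coefficients of the terms in which it is a receiver sum to
$$m\sum_p\alpha_{pq}=\lambda\sum_p\omega_{pq}\le2.\tag{8}$$

**Accuracy.** We set $\varepsilon=\theta/(2D)$.

### 4.3 Shapley credits and the amount of complementarity

**Lemma 4.3.** Leaf $i$ earns credit only at the center, where its share is $\Phi_i(a)/D$, with
$$\Phi_i(a)=\mu_i(a_i)+\sum_{(k,q):\ i\in\{k\}\cup I_q}P_{kq}(a).\tag{9}$$
All utilities are monotone, supermodular, zero at zero, and at most one. Utilities and shares are $1$-Lipschitz in $\ell_\infty$ and exactly computable in polynomial time.

*Proof.* A term $P_{kq}$ is zero until all its $m+1$ donors have arrived. Each is last with probability $1/(m+1)$, so each gets $P_{kq}$ out of $(m+1)P_{kq}$. A term $\mu_i$ goes entirely to $i$. At a leaf, all credit goes to the center. This gives the share formulas and their efficient evaluation.

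Products of nonnegative nondecreasing functions of distinct coordinates are monotone and supermodular, and so are their sums. Each $\mu_k$ is $4Q$-Lipschitz. Each $P_{kq}$ is $4(m+1)\alpha_{pq}$-Lipschitz in $\ell_\infty$, and the coefficients $\alpha_{pq}$ sum to at most $M$ over all terms. The choice of $D$ now gives the Lipschitz bounds. Since the utilities vanish at zero, they are at most one. ∎

**Lemma 4.4.** Let $0<\zeta\le1/2$ be rational.

- **(a)** Put $\gamma=1+\zeta$, $m=2$, and $\lambda=2\gamma/(1+\gamma)$. At every recipient, $C_i(y,w)=c_i(y_i,w_{-i})$ is a split with $L=1$ and spillover at most $\gamma$.
- **(b)** Put $\lambda=1+\zeta$ and $m=\lceil2/\zeta\rceil$. Every utility has curvature at most $1/2+\zeta$.

*Proof.* The leaves have linear utilities, so only the center needs checking. It suffices to move one coordinate $k\in I_p$ within one quarter of $[0,1]$, where all relevant functions are affine in that coordinate. We measure slopes in units of $4/D$.

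(a) The shares (9) are nondecreasing in every coordinate, so $C$ is a split. We compare the slopes of $U(w,y)$ and $U(y,w)$ in $y_k$.

On the first quarter, each term with receiver $k$ has two other donors. By (8), $U(w,y)$ has slope at most $4$, while $U(y,w)$ has slope at least $A=6$. On the second and fourth quarters, $U(w,y)$ is constant.

On the third quarter, put $Z=\sum_q\alpha_{pq}\prod_{i\in I_q}h_0(w_i)$. The slope of $U(y,w)$ is $1-\alpha_p+Z$. The slope of $U(w,y)$ is at most
$$\sum_q\alpha_{pq}\sum_{i\in I_q}h_0(w_i)\le\alpha_p+Z,$$
because $|I_q|=2$ and $s+t\le1+st$ for $s,t\in[0,1]$. Finally, $\alpha_p\le\gamma/(1+\gamma)$ gives $\alpha_p+Z\le\gamma(1-\alpha_p+Z)$. This proves (1).

(b) Donor $k$'s data alone is worth $\mu_k/D$. We compare its slope with the largest slope of $u_0$ in $a_k$. On the first quarter these are $A$ and, by (8), at most $A+2(m+1)=2A$. On the second and fourth quarters they agree. On the third they are $1-\alpha_p\ge1-\lambda/m$ and at most $1+m\alpha_p\le1+\lambda$. The curvature is therefore at most
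$$1-\frac{1-\lambda/m}{1+\lambda}=\frac12+\frac{(\lambda-1)/2+\lambda/m}{1+\lambda}\le\frac12+\zeta.\qquad∎$$

### 4.4 Credit targets and activation

The next step follows the argument of [2, Sections 4.4 and 4.5].

**Proposition 4.5.** Suppose $x$ is $\varepsilon$-reciprocal and no center–leaf pair can improve both members by more than $\varepsilon$. Then every leaf $k\in I_q$ satisfies $|\Phi_k(a)-F_q|\le\theta$ and $h_0(a_k)=1$.

*Proof.* The center's credit is the total utility of the leaves, which is at most $(Q-1)/D$. By reciprocity, $u_0(a)\le(Q-1)/D+\varepsilon$. Full exchange with leaf $k$ would give the center at least $Q/D$, a gain of at least $1/D-\varepsilon>\varepsilon$.

The leaf must therefore gain at most $\varepsilon$ from that exchange. Its current utility is thus within $\varepsilon$ of $F_q/D$. Reciprocity at $k$ gives $|\Phi_k(a)-F_q|\le2D\varepsilon=\theta$.

If $a_k\le1/4$, all terms with sender $k$ vanish. Then (8) and (9) give $\Phi_k(a)\le A+2<F_q-\theta$, a contradiction. So $a_k>1/4$ and $h_0(a_k)=1$. ∎

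### 4.5 Decoding the network solution

**Lemma 4.6.** Under the hypotheses of Proposition 4.5, the averages $s_q=\frac1m\sum_{k\in I_q}h_2(a_k)$ form a $\theta$-solution.

*Proof.* Fix $k\in I_q$, and put $Y=b_q-\lambda\sum_p\omega_{pq}s_p$. All factors $h_0$ equal one. The terms with sender $k$ thus contribute $\alpha_qh_2(a_k)$ to (9), and those with receiver $k$ contribute $\lambda\sum_p\omega_{pq}s_p$. Hence
$$\Phi_k(a)-F_q=h_2(a_k)-Y+Qh_3(a_k)-3\bigl(1-h_1(a_k)\bigr),$$
and this has absolute value at most $\theta$.

If $h_2(a_k)>0$, then $h_1(a_k)=1$, so $h_2(a_k)\le Y+\theta$. If $h_2(a_k)<1$, then $h_3(a_k)=0$, so $h_2(a_k)\ge Y-\theta$. Together these give $|h_2(a_k)-\operatorname{clip}(Y)|\le\theta$. Averaging over $k\in I_q$ yields (7). ∎

### 4.6 Hardness

**Theorem 4.7.** Fix $\zeta>0$. For some $\varepsilon=1/\mathrm{poly}(n)$, it is PPAD-hard to find an $\varepsilon$-reciprocal, $\varepsilon$-core-stable exchange for monotone supermodular utilities with Shapley shares. This holds in each of the following classes separately:

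1. every utility is a sum of monotone terms with at most three donors each, and every recipient has a given split with $L=1$ and spillover at most $1+\zeta$;
2. every utility has curvature at most $1/2+\zeta$.

In both classes the economy may be taken to be a star with linear leaves, with all utilities and shares $1$-Lipschitz in $\ell_\infty$. Utilities, shares, and splits are exactly computable in polynomial time. Stability is needed only against two-agent coalitions.

*Proof.* By decreasing $\zeta$, assume it is rational and at most $1/2$. Choose $\lambda$ and $m$ by Lemma 4.4(a) for the first class, and by Lemma 4.4(b) for the second. In the first case $m=2$, so each product has three donors. Lemmas 4.3 and 4.4 give the stated properties, with Proposition 2.3(c) supplying the split in the second case.

The instance has $n=1+m\nu(\ell+1)$ agents and coefficients of polynomial bit length. Its accuracy $\varepsilon=\xi/(8\nu(\ell+1)D)$ is inverse polynomial in $n$. Lemmas 4.6 and 4.2 turn any solution into a DPGE solution in polynomial time, using only center–leaf deviations. ∎

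**Corollary 4.8.** Unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, neither class in Theorem 4.7 admits an FPTAS. Under that assumption, the spillover bound $1$ in Theorem 3.11 cannot be replaced by a larger constant. The same holds for the curvature bound $1/2$ and the bound of two donors per unrestricted term in Corollary 3.12.

*Proof.* An algorithm running in time $\mathrm{poly}(n,L,1/\varepsilon)$ would solve the hard instances in polynomial time, since they have $L=1$ and inverse-polynomial $\varepsilon$. ∎

## References

[1] H. Akrami, B. Ray Chaudhury, J. Garg, and A. Murhekar. On the theoretical foundations of data exchange economies. arXiv:2412.01968.

[2] H. Akrami and B. Ray Chaudhury. The complexity of fair and stable data exchange. arXiv:2611.27438, 2026.

[3] C. Fan and J. Kim. Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. arXiv:2612.20066, 2026.

[4] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala, and G. S. Sankar. Data exchange markets via utility balancing. *The Web Conference*, 2024.

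[5] R. Hakim, C. Papadimitriou, and M. Yannakakis. Fair data-exchange mechanisms. arXiv:2602.11417, 2026.

[6] Y. B. Tang, J. Song, B. Ray Chaudhury, and R. Mehta. The stability of data exchange in competitive markets. arXiv:2611.01468, 2026.

[7] F. Chen and C. Daskalakis. Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939, 2026.

[8] G. A. Enciso, H. L. Smith, and E. D. Sontag. Nonmonotone systems decomposable into monotone systems with negative feedback. *Journal of Differential Equations* 224, 2006.

[9] M. Abate and S. Coogan. Computing robustly forward invariant sets for mixed-monotone systems. arXiv:2003.05912, 2020.

[10] W. C. Rheinboldt. On M-functions and their application to nonlinear Gauss–Seidel iterations and to network flows. *Journal of Mathematical Analysis and Applications* 32, 1970.

[11] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society* 78, 1980.

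[12] W. Bai and J. A. Bilmes. Greed is still good: Maximizing monotone submodular+supermodular functions. arXiv:1801.07413, 2018.

[13] X. Chen, D. Paparas, and M. Yannakakis. The complexity of non-monotone markets. *Journal of the ACM* 64, 2017.

[14] C. Papadimitriou and B. Peng. Public goods games in directed networks. *ACM Conference on Economics and Computation*, 2021. arXiv:2106.00718.
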